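\documentclass[english]{amsart}
\usepackage{babel}
\usepackage[]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ic}{\mathbin{\square}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title[Convexity and complexity in inverse design]{Convexity of the reachable set and complexity of least-squares inverse design for Hamilton-Jacobi equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least-squares approximation of an observation by solutions at time $T$ of a Hamilton-Jacobi equation, when the Hamiltonian $H=H(p)$ is an arbitrary convex function and the initial condition has Lipschitz constant at most $M$. The problem is convex if $H$ is a polynomial of degree at most two. We prove that for every other convex Hamiltonian, in every fixed dimension $N\geq 2$ and for all sufficiently large $M$, it is NP-hard to approximate the optimal value. For $H(p)=|p|^\alpha/\alpha$ with $\alpha\geq1$, $\alpha\neq2$, this holds for every $M>0$. We also show, in any dimension, that among convex Hamiltonians only the quadratic ones have a convex reachable set, and we find exactly when this set is star-shaped. For power-like Hamiltonians we determine all of its centers. This answers the two questions left open by Esteve-Yag\"ue and Zuazua.
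\end{abstract}

\maketitle

\section{Introduction}

Let $H:\R^N\to\R$ be a convex function. For $u_0\in\Lip(\R^N)$ and $T>0$, we write $S_T^+u_0$ for the viscosity solution at time $T$ of
\begin{equation}\label{HJ}
\left\{
\begin{array}{ll}
\partial_t u+H(\nabla_xu)=0 & \text{in}\ (0,T)\times\R^N,\\
\noalign{\vspace{2pt}}
u(0,\cdot)=u_0 & \text{in}\ \R^N.
\end{array}\right.
\end{equation}
The range $\cR_T$ of $S_T^+$ is called the \emph{reachable set}. Esteve-Yag\"ue and Zuazua \cite{EZ} proved that a Lipschitz function belongs to $\cR_T$ if and only if it is touched from above, at every point, by a function of the form $c+TH^*((\cdot-y)/T)$, where $H^*$ is the Legendre-Fenchel transform of $H$. Their result needs no regularity of $H$. For smooth Hamiltonians, see \cite{BCJS,CP1,EZ20}.

The motivation given in \cite{EZ} is inverse design. A noisy observation is seldom reachable, and one has to replace it by the closest reachable function in $L^2$. This problem is studied in \cite{EZ22} for smooth convex Hamiltonians, and in \cite{LZ} for the Burgers equation. One would like to know whether the closest function is unique, and whether it can be computed. Both questions depend on the shape of $\cR_T$. For the power-like Hamiltonians
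\begin{equation}\label{power}
H(p)=\frac{|p|^\alpha}{\alpha},\qquad 1\leq\alpha<\infty,
\end{equation}
it is shown in \cite{EZ} that $\cR_T$ is star-shaped about the origin, and convex when $\alpha=2$. That paper ends by asking whether $\cR_T$ is star-shaped for all convex Hamiltonians, and whether it has other centers, such as the concave functions.

In this work we answer these two questions. We also show that, under a Lipschitz bound and in dimension at least two, the least-squares problem is NP-hard whenever the set of admissible targets is not convex.

\subsection{The least-squares problem}

For $M>0$, let $\cR_T^M$ be the set of $M$-Lipschitz functions in $\cR_T$. These are exactly the targets reached from $M$-Lipschitz initial conditions. A priori bounds of this kind are considered in \cite{CP2}. Given an open cube $\Omega\subset\R^N$ and an observation $g\in L^2(\Omega)$, we set
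\begin{equation}\label{LS}
E(g):=\min_{u\in\cR_T^M}\|u-g\|^2_{L^2(\Omega)}.
\end{equation}
The minimum is always attained, and we identify minimizers which agree on $\Omega$.

To turn \eqref{LS} into a computational problem, we fix $N$, $H$, $T$ and $M$. An input consists of an integer $n\geq1$ and an integer-valued function $g$ on $\Omega=(0,n)^N$ which is constant on each cell of the grid of mesh $1/n$. All integers are written in unary. The task is to return a rational number within distance $1$ of $E(g)$. We call \eqref{LS} \emph{NP-hard} if every problem in NP can be solved in polynomial time with an oracle for this task.

We say that $H$ is \emph{quadratic} if it is a polynomial of degree at most two. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $H:\R^N\to\R$ be convex and $T>0$.
\begin{enumerate}
\item If $\cR_T^M$ is convex, then \eqref{LS} has a unique minimizer, which is a $1$-Lipschitz function of $g\in L^2(\Omega)$.
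\item If $\cR_T^M$ is not convex, then on every sufficiently large cube some observation has more than one minimizer. If moreover $N\geq2$, then \eqref{LS} is NP-hard.
\end{enumerate}
When $H$ is quadratic, the first case occurs for all $M>0$. When $H$ is not quadratic, the second case occurs for all sufficiently large $M$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The equation and the dimension are fixed, and only the observation varies. No smoothness, strict convexity, growth or computability is required of $H$.
\item The result concerns the worst case. The hard observations that we construct are far from $\cR_T^M$, and nothing is claimed about small noise.
\item Without the Lipschitz bound, minimizers may fail to exist. If $H(p)=|p|$, all monotone Lipschitz functions of $x_1$ are reachable, so a step function is at distance zero from $\cR_T$. Our proof of NP-hardness does use the bound.
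\end{enumerate}
\end{remark}

For the Hamiltonians \eqref{power}, which include that of the level-set equation, $M$ need not be large.

\begin{corollary}\label{cor:power}
Let $H$ be given by \eqref{power} with $\alpha\neq2$, and let $N\geq2$. Then \eqref{LS} is NP-hard for all $T,M>0$.
\end{corollary}

The problem on the whole space with no Lipschitz bound is ill-posed in the sense of Hadamard for the same convex Hamiltonians.

\begin{corollary}\label{cor:illposed}
Let $H$ be convex and not quadratic, and let $T>0$. Then the nearest-point projection of $L^2(\R^N)$ onto $\cR_T\cap L^2(\R^N)$ cannot be everywhere defined, single-valued and continuous.
\end{corollary}

\subsection{Structural properties of the reachable set}

A function $w$ is a \emph{center} of $\cR_T$ if $\lambda u+(1-\lambda)w\in\cR_T$ for all $u\in\cR_T$ and $\lambda\in[0,1]$. The set $\cR_T$ is \emph{star-shaped} if it has a center. Let us define
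\begin{equation}\label{P}
P(H):=\left\{p_0\in\R^N\,:\ p\mapsto\lambda H\Big(p_0+\frac{p-p_0}{\lambda}\Big)-H(p)\ \text{is convex for all}\ \lambda\in(0,1)\right\}.
\end{equation}
If $H\in C^2$, then $p_0\in P(H)$ means that the matrix $r\,D^2H(p_0+re)$ is nondecreasing in $r>0$ for every unit vector $e$.

\begin{theorem}\label{thm:shape}
Let $H:\R^N\to\R$ be convex and $T>0$.
\begin{enumerate}
\item $\cR_T$ is star-shaped if and only if $P(H)\neq\emptyset$.
\item A concave Lipschitz function is a center if and only if all its supergradients lie in $P(H)$. In particular, the zero function is a center if and only if $0\in P(H)$.
\item $\cR_T$ is convex if and only if $P(H)=\R^N$, and this holds if and only if $H$ is quadratic.
\end{enumerate}
\end{theorem}

The answers to the two questions of \cite{EZ} follow.

\begin{corollary}\label{cor:questions}
Let $N\geq1$ and $T>0$.
\begin{enumerate}
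\item For $H(p)=\sqrt{1+|p|^2}$, and for the uniformly convex Hamiltonian $H(p)=|p|^2+\sin p_1$, the set $\cR_T$ has no center.
\item For $H$ given by \eqref{power} with $\alpha\neq2$, the centers of $\cR_T$ are exactly the constant functions.
\end{enumerate}
\end{corollary}

\begin{remark}
In the language of optimal transport, reachable functions are $c$-concave for the cost $c(x,y)=TH^*((x-y)/T)$. The closest earlier result to Theorem \ref{thm:shape}(iii) is due to Figalli, Kim and McCann \cite{FKM}. For smooth non-degenerate costs, under twist and domain convexity assumptions, they showed that the $c$-concave functions form a convex set exactly when the cross-curvature is nonnegative. Our proof does not use curvature. Convexity of $\cR_T$ for positive definite quadratic Hamiltonians follows from \cite[Theorem 2.2]{EZ20}.
\end{remark}

\subsection{Scalar conservation laws}

When $N=1$, the derivatives of viscosity solutions are the entropy solutions of $\partial_tv+\partial_x[H(v)]=0$ (see \cite{CP1,EZ}). The profiles reached at time $T$ from bounded data therefore form the set $\cR_T^{SCL}=\{u':u\in\cR_T\}$. Since $\cR_T$ is invariant under addition of constants, Theorem \ref{thm:shape} gives at once the following result.

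\begin{corollary}
Let $H:\R\to\R$ be convex and $T>0$. Then $\cR_T^{SCL}$ is star-shaped if and only if $P(H)\neq\emptyset$, and it is convex if and only if the flux is quadratic.
\end{corollary}

Section \ref{sec:shape} contains some preliminaries and the proofs of the structural results. Section \ref{sec:LS} deals with the least-squares problem. There we turn any failure of convexity into a linear functional on $\cR_T^M$ with two competing states, and we couple many copies of this functional so as to encode a vertex cover problem. Conclusions and open questions are gathered in Section \ref{sec:conclusions}.

\section{The shape of the reachable set}\label{sec:shape}

\subsection{Preliminaries}

Replacing $H$ by $TH$, which does not change $P(H)$, we assume from now on that $T=1$. We write $\cR$, or $\cR(H)$, for $\cR_1$, and $\cR^M$ for $\cR_1^M$. With $\ic$ denoting infimal convolution, the Hopf-Lax formula reads $S_1^+u_0=u_0\ic H^*$. The function $H^*$ is superlinear, and every $u\in\cR$ is reached from
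\begin{equation}\label{backward}
u_0(y)=\max_{x\in\R^N}\{u(x)-H^*(x-y)\};
\end{equation}
see \cite[Section 2.2]{EZ}. Neither $S_1^+$ nor \eqref{backward} increases the Lipschitz constant.

Given $M>0$, we define the $M$-Lipschitz convex function
$$
L(q)=L_M(q):=\max_{|p|\leq M}\{p\cdot q-H(p)\}.
$$
By \cite[Theorem 16.4]{R}, $L=H^*\ic M|\cdot|$. It is clear that
\begin{equation}\label{cone}
\big|L(z)-M|z|\big|\leq\max_{|p|\leq M}|H(p)|\qquad\forall z\in\R^N.
\end{equation}
Moreover, for every unit vector $e$, and uniformly for $q$ in bounded sets,
\begin{equation}\label{far}
L(z+q)-L(z)\longrightarrow Me\cdot q\qquad\text{as}\ |z|\to\infty,\ z/|z|\to e.
\end{equation}
Indeed, if $p$ and $p'$ are maximizers for $L(z)$ and $L(z+q)$, the difference lies between $p\cdot q$ and $p'\cdot q$. Both $p$ and $p'$ tend to $Me$ by \eqref{cone}.

The next lemma adapts \cite[Theorem 1]{EZ} to $\cR^M$. We use the notation
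$$
G_z(q):=L(q+z)-L(q).
$$

\begin{lemma}\label{lem:touch}
There is a closed ball $Q\subset\R^N$ such that the following are equivalent for $u:\R^N\to\R$.
\begin{enumerate}
\item $u\in\cR^M$.
\item For every $x$ there is $q\in Q$ such that $u(x+z)-u(x)\leq G_z(q)$ for all $z\in\R^N$.
\item $u$ is the infimum of a family of functions $c_i+L(\cdot-y_i)$.
\end{enumerate}
In particular, $\cR^M$ is closed under real-valued infima and pointwise limits.
\end{lemma}

\begin{proof}
Assume (i), and take $u_0$ from \eqref{backward}. Since $u_0=u_0\ic M|\cdot|$, we have $u=u_0\ic H^*=u_0\ic L$. Let $q$ minimize $u_0(x-q)+H^*(q)$. For a fixed $q_*$ in the domain of $H^*$, we have $H^*(q)\leq H^*(q_*)+M|q-q_*|$. By superlinearity, $q$ lies in a ball $Q$ depending only on $H$ and $M$. Then
$$
u(x+z)-u(x)\leq L(q+z)-H^*(q)\leq G_z(q),
$$
which is (ii). It is clear that (ii) implies (iii). If (iii) holds, then $u_0=\inf_i(c_i+M|\cdot-y_i|)$ is finite by \eqref{cone}, it is $M$-Lipschitz, and $u=u_0\ic H^*$.

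The last assertion follows from (iii), and from (ii) and the compactness of $Q$.
\end{proof}

By the Arzel\`a-Ascoli theorem, the restrictions to $\Omega$ of the functions in $\cR^M$ thus form a set whose intersection with any closed ball of $L^2(\Omega)$ is compact. Hence the minimum in \eqref{LS} is attained.

We shall also need to compare different Hamiltonians. The argument is the usual one for the deconvolution of convex functions (see \cite{HU}).

\begin{lemma}\label{lem:inclusion}
Let $H_1,H_2:\R^N\to\R$ be convex. Then $\cR(H_1)\subset\cR(H_2)$ if and only if $H_1-H_2$ is convex.
\end{lemma}

\begin{proof}
If $H_1-H_2$ is convex, then $u_0\ic H_1^*=(u_0\ic(H_1-H_2)^*)\ic H_2^*$, which gives the inclusion. Conversely, assume the inclusion. The function $L_M$ associated with $H_1$ lies in $\cR(H_1)$, so $L_M=u_0\ic H_2^*$ for some $u_0$. Taking conjugates, we get $H_1=u_0^*+H_2$ on $\{|p|\leq M\}$. Thus $H_1-H_2$ is convex on every ball.
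\end{proof}

\subsection{Proof of Theorem \ref{thm:shape}}

Let $\mathcal K$ be the set of centers of $\cR$. Like the set of centers of any subset of a vector space, it is convex. It is invariant under translations in $x$ and under addition of constants. By Lemma \ref{lem:touch}, it contains the pointwise limits of its equi-Lipschitz sequences.

We first show that
\begin{equation}\label{affine}
(x\mapsto p_0\cdot x)\in\mathcal K\quad\Longleftrightarrow\quad p_0\in P(H).
\end{equation}
For $\lambda\in(0,1)$, a function $u$ solves the equation in \eqref{HJ} if and only if $\lambda u+(1-\lambda)p_0\cdot x$ solves it with the Hamiltonian $H_\lambda(p)=\lambda H(p_0+(p-p_0)/\lambda)$. Hence $\lambda\cR(H)+(1-\lambda)p_0\cdot x=\cR(H_\lambda)$, and \eqref{affine} follows from Lemma \ref{lem:inclusion}. In particular, $P(H)$ is closed and convex.

\begin{proof}[Proof of (i)]
By \eqref{affine}, it suffices to produce an affine center from an arbitrary center $w$. The averages
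$$
w_r(x)=\frac1{|B(0,r)|}\int_{B(0,r)}\big(w(x+y)-w(y)\big)\,dy
$$
are equi-Lipschitz and vanish at the origin. They belong to $\mathcal K$, by approximation with Riemann sums. Their gradients have Lipschitz constant $O(1/r)$. A subsequence therefore converges, as $r\to\infty$, to an affine function in $\mathcal K$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $w$ be concave and Lipschitz, and let $C$ be the closed convex hull of its supergradients. Suppose $C\subset P(H)$. Then $w$ is an infimum of equi-Lipschitz affine centers. For $u\in\cR$, the function $\lambda u+(1-\lambda)w$ is thus an infimum of equi-Lipschitz reachable functions, and it is reachable by Lemma \ref{lem:touch}.

Conversely, suppose $w\in\mathcal K$. Let $p_0$ be an exposed point of $C$, say the unique minimizer of $p\cdot e$ on $C$. If $p_s$ is a supergradient of $w$ at $x+se$, then
$$
\limsup_{s\to\infty}p_s\cdot e\leq\limsup_{s\to\infty}\frac{w(x+se)-w(x)}{s}\leq\min_{p\in C}p\cdot e,
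$$
so $p_s\to p_0$. Hence $w(x+se)-w(se)\to p_0\cdot x$ for every $x$, and $p_0\in P(H)$ by \eqref{affine}. The compact convex set $C$ is the closed convex hull of its exposed points \cite[Theorem 18.7]{R}, so $C\subset P(H)$.
\end{proof}

\begin{proof}[Proof of (iii)]
Affine functions are reachable. If $\cR$ is convex they are all centers, and so $P(H)=\R^N$.

Assume now that $P(H)=\R^N$, and fix $a\in\R^N$. The choice $p_0=-\lambda a/(1-\lambda)$ in \eqref{P} shows that $\lambda H(a+p/\lambda)-H(p)$ is convex in $p$. Letting $\lambda\to1$, we find that $H(\cdot+a)-H$ is convex. The same holds for $-a$, so $H(\cdot+a)-H$ is affine. The distribution $D^2H$ is then invariant under all translations, and $H$ is quadratic.

Finally, let $H$ be quadratic. Then $H^*$ is a polynomial of degree at most two on an affine subspace, and is $+\infty$ elsewhere. For each $z$, the function $q\mapsto H^*(q+z)-H^*(q)$ is either affine or identically $+\infty$ on this subspace. By \cite[Theorem 1]{EZ}, a Lipschitz function $u$ is reachable if and only if, for each $x$, some $q$ in the subspace satisfies $u(x+z)-u(x)\leq H^*(q+z)-H^*(q)$ for all $z$. These inequalities are preserved by convex combinations of pairs $(u,q)$, so $\cR$ is convex.
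\end{proof}

\subsection{Proof of Corollary \ref{cor:questions}}

\begin{proof}
Let $p_0\in\R^N$ and $e=(1,0,\dots,0)$. For the first Hamiltonian in (i), the function $r\,\partial_{11}H(p_0+re)$ is positive and tends to $0$ as $r\to\infty$. For the second, it equals $r(2-\sin(p_0\cdot e+r))$. In neither case is it nondecreasing, so $P(H)=\emptyset$.

Let now $H$ be given by \eqref{power} with $\alpha\neq2$. We have $0\in P(H)$, since $\lambda H(p/\lambda)-H(p)=(\lambda^{1-\alpha}-1)H(p)$. The set $P(H)$ is invariant under orthogonal maps and dilations, and it is not all of $\R^N$. Hence $P(H)=\{0\}$, and the constants are centers. Let $w$ be any center.

Suppose $\alpha>1$. Then $H^*$ is homogeneous of degree $\alpha'=\alpha/(\alpha-1)$, so the linear maps
\begin{equation}\label{scaling}
u\longmapsto r^{-\alpha'}u(r\,\cdot),\qquad r>0,
\end{equation}
preserve $\cR$, and therefore $\mathcal K$. Since $\mathcal K$ is convex and contains $0$, it contains $r^{-1}(w(x+r\,\cdot)-w(x))$ for $0<r<1$. Letting $r\to0$ at a point of differentiability, we obtain $\nabla w(x)\in P(H)=\{0\}$. Thus $w$ is constant.

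Suppose $\alpha=1$. Then $L_M(\cdot-y)$ is $M$ times the distance to the closed unit ball $B$ centered at $y$. For $M>\Lip(w)$, the reachable function $\frac12(w+L_M(\cdot-y))$ attains its minimum, and does so only in $B$. By \cite[Theorem 2]{EZ}, its sublevel sets are unions of closed unit balls. Its set of minimum points is therefore all of $B$, and $w$ is constant on $B$. As $y$ is arbitrary, $w$ is constant.
\end{proof}

\section{The least-squares problem}\label{sec:LS}

\subsection{Non-uniqueness}\label{subsec:nonunique}

A failure of convexity can always be detected at finitely many points.

\begin{lemma}\label{lem:witness}
If $\cR^M$ is not convex, there exist $q',q''\in Q$, $\lambda\in(0,1)$, $\delta>0$ and a finite set $Z_0\subset\R^N$ such that $w(z):=\lambda G_z(q')+(1-\lambda)G_z(q'')$ satisfies
\begin{equation}\label{witness}
\max_{z\in Z_0}\big(w(z)-G_z(q)\big)\geq2\delta\qquad\forall q\in Q.
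\end{equation}
In particular, no function in $\cR^M$ agrees with $w$ on $Z_0\cup\{0\}$.
\end{lemma}

\begin{proof}
Some combination $\lambda u'+(1-\lambda)u''$ of functions in $\cR^M$ violates condition (ii) of Lemma \ref{lem:touch} at some point, which we may take to be the origin. Let $q'$ and $q''$ be given by that condition for $u'$ and $u''$ at the origin. For each $q\in Q$ there is then a point $z$ with $G_z(q)<w(z)$. We conclude by continuity and the compactness of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, except for NP-hardness]
Statement (i) is the projection theorem for closed convex sets. For the non-uniqueness we use a theorem of Asplund \cite{A}: a subset of a Hilbert space is convex if the nearest-point projection onto it is everywhere defined, single-valued and continuous.

Assume that $\cR^M$ is not convex. After a translation, any sufficiently large cube $\Omega$ contains $Z_0\cup\{0\}$. By Lemma \ref{lem:witness}, the set of restrictions to $\Omega$ of functions in $\cR^M$ is not convex. Since it meets closed balls in compact sets, the projection onto it would be continuous if it were single-valued. Hence it is not single-valued.

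The last two sentences of the theorem follow from Theorem \ref{thm:shape}(iii). Indeed, $\cR^M$ is the intersection of $\cR$ with a convex set, and any two functions in $\cR$ belong to $\cR^M$ for all large $M$.
\end{proof}

In the next three subsections we assume that $N\geq2$ and that $\cR^M$ is not convex. All measures have finite support. A measure is called \emph{rational} if its masses and the coordinates of its atoms are rational. We shall reduce a combinatorial problem to the computation of
$$
\cV(\mu):=\max_{u\in\cR^M}\int u\,d\mu
$$
for signed measures $\mu$ of total mass zero.

\subsection{A functional with two states}

For a measure $\nu$, we define $F_\nu(q):=\int G_z(q)\,d\nu(z)$ for $q\in Q$. If $\nu\geq0$, Lemma \ref{lem:touch} gives
\begin{equation}\label{single}
\cV\big(\nu-\nu(\R^N)\delta_0\big)=\max_QF_\nu.
\end{equation}
Our goal is to choose $\nu\geq0$ so that $F_\nu$ is nearly maximal in just two small, well-separated balls. Signed measures give us a large supply of perturbations.

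\begin{lemma}\label{lem:polynomials}
Every polynomial of degree at most two is a uniform limit on $Q$ of functions $F_\omega+c$, with $\omega$ a signed measure and $c\in\R$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the closed subspace of $C(Q)$ formed by these limits. By \eqref{far}, for a unit vector $e$, the function $G_{se}-G_{-se}$, minus a constant, tends to $2Me\cdot q$ as $s\to\infty$. Hence $\mathcal E$ contains the affine functions.

Let $\phi\in C_c^\infty(\R^N)$ have integral zero, and set
$$
\Psi_s(y)=\frac1s\int L(sy+sz)\phi(z)\,dz,\qquad\Psi(y)=M\int|y+z|\,\phi(z)\,dz.
$$
By \eqref{cone}, $\Psi_s\to\Psi$ uniformly as $s\to\infty$. The same holds for all derivatives, since they can be placed on $\phi$. The function $\Psi_s(q/s)=s^{-1}\int G_{sz}(q)\phi(z)\,dz$ belongs to $\mathcal E$, and by Taylor's formula,
$$
s^2\Big(\Psi_s(q/s)-\Psi_s(0)-\nabla\Psi_s(0)\cdot\frac qs\Big)\longrightarrow\frac12D^2\Psi(0)q\cdot q\qquad\text{uniformly on}\ Q.
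$$
If $\phi$ is a mollification of $\delta_e-\delta_{2e}$ at a scale tending to zero, then $D^2\Psi(0)\to\frac M2(I_N-e\otimes e)$. Thus $|q|^2-(e\cdot q)^2$ belongs to $\mathcal E$ for every unit vector $e$. As $N\geq2$, these functions span all quadratic forms.
\end{proof}

\begin{lemma}\label{lem:switch}
There is $d>0$ with the following property. For every $\eta\in(0,d/2)$, there exist $q^0,q^1\in Q$ with $|q^1-q^0|\geq d$, and rational measures $\nu_0,\nu_1\geq0$, such that, with $B^i:=B(q^i,\eta)$ and $\nu_t:=(1-t)\nu_0+t\nu_1$,
\begin{enumerate}
\item for each $t\in[0,1]$, all maximizers of $F_{\nu_t}$ on $Q$ lie in $B^0\cup B^1$;
\item for $i=0,1$, all maximizers of $F_{\nu_i}$ on $Q$ lie in $B^i$.
\end{enumerate}
Both properties persist under sufficiently small uniform perturbations of $F_{\nu_0}$ and $F_{\nu_1}$.
\end{lemma}

\begin{proof}
The last assertion follows from compactness, because the balls are open. It also allows us to disregard rationality. We take $w,\delta,Z_0$ from Lemma \ref{lem:witness}, and put $d=\delta/(2M)$. Given $\eta$, we fix $\varepsilon>0$ with $8\varepsilon(\operatorname{diam}Q)^2<\eta^2$.

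\emph{Step 1: choice of the support.} For $q^0,q^1\in Q$ with $|q^1-q^0|\geq d$, and $t\in[0,1]$, consider
$$
\sigma(q)=\frac{(q-q^0)\cdot(q^1-q^0)}{|q^1-q^0|^2},\qquad f_t=(2t-1)\sigma-\sigma(1-\sigma).
$$
The coefficients of the polynomials $f_t$ are bounded in terms of $d$ and $Q$ alone. Applying Lemma \ref{lem:polynomials} to the monomials, we find a single finite set $Z\supset Z_0$ such that each $f_t$ is within $\varepsilon$ on $Q$ of some $F_\omega+c$, with $\omega$ supported in $Z$.

\emph{Step 2: a positive measure with distant maximizers.} We use an idea behind the density theorem of Arrow, Barankin and Blackwell \cite{ABB}. Let $C\subset\R^Z$ be the convex hull of the vectors $(G_z(q))_{z\in Z}$, $q\in Q$. It is compact and contains $w|_Z$. For a large number $r$, let $b$ minimize $\sum_{z\in Z}\exp(r(w(z)-b_z))$ on $C$. The minimum is at most $\#Z$, so
$$
b_z\geq w(z)-r^{-1}\log\#Z\geq w(z)-\delta\qquad\forall z\in Z.
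$$
Let $\nu$ give mass $\exp(r(w(z)-b_z))>0$ to each $z\in Z$. By the first-order optimality condition, $b$ maximizes $\sum_z\nu(\{z\})b_z$ on $C$. Hence $b$ is a convex combination of vectors $(G_z(q))_{z\in Z}$ with $q$ in the compact set $A$ of maximizers of $F_\nu$.

Take $q\in A$. By \eqref{witness}, $G_z(q)\leq b_z-\delta$ for some $z\in Z_0$, while $G_z(\tilde q)\geq b_z$ for some $\tilde q\in A$. As $G_z$ is $2M$-Lipschitz, $A$ has diameter at least $d$.

\emph{Step 3: selection of two maximizers.} Let $q^0,q^1\in A$ realize the diameter of $A$. For $q\in A$, we expand the squares in $|q-q^i|^2\leq|q^1-q^0|^2$ to obtain
\begin{equation}\label{diameter}
|q-q^0|^2\leq2\sigma(q)|q^1-q^0|^2,\qquad|q-q^1|^2\leq2(1-\sigma(q))|q^1-q^0|^2.
\end{equation}
In particular, $0\leq\sigma\leq1$ on $A$, and $\max_Af_t=\max\{0,2t-1\}$. Let $\omega_0,\omega_1$ be the measures given by Step 1 for $f_0,f_1$, and put $\omega_t=(1-t)\omega_0+t\omega_1$.

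At a maximizer of $F_{\omega_t}$ on $A$ we have $f_t\geq\max_Af_t-2\varepsilon$. This gives $\sigma(1-\sigma)\leq2\varepsilon$, so $\min\{\sigma,1-\sigma\}\leq4\varepsilon$. It also gives $\sigma\leq2\varepsilon$ if $t=0$, and $1-\sigma\leq2\varepsilon$ if $t=1$. By \eqref{diameter}, such a maximizer lies in $B^0\cup B^1$, and it lies in $B^t$ if $t\in\{0,1\}$.

Finally, set $\nu_t=\nu+\rho\,\omega_t$, which is nonnegative for small $\rho>0$. A maximizer $q$ of $F_{\nu_t}$ on $Q$ satisfies
$$
F_\nu(q)\geq\max_QF_\nu-O(\rho)\qquad\text{and}\qquad F_{\omega_t}(q)\geq\max_AF_{\omega_t}.
$$
Every limit of such maximizers, as $\rho\to0$ and $t\to\bar t$, therefore maximizes $F_{\omega_{\bar t}}$ on $A$. Hence (i) and (ii) hold for small $\rho$.
\end{proof}

\subsection{Circuits}

The functional in \eqref{single} does not change when a constant is added to $u$. Each of its copies thus carries a free height, in addition to its state. The following combinatorial model accounts for both.

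A \emph{circuit} is a finite subgraph of the square grid $\Z^2$, whose vertices are divided into \emph{switches} and \emph{relays}, and whose edges carry a \emph{slack} $\kappa\in\{0,1\}$. We require that the four grid edges at a switch belong to the circuit and have slack $0$. A \emph{configuration} assigns to each vertex $x$ a height $c_x\in\R$ and a state $s_x\in\{0,1\}$, with $s_x=0$ at relays. The \emph{jump} along an edge from $x$ to $x'=x+\theta$, where $\theta=(\theta_1,\theta_2)$, is
$$
j(x,x'):=(c_x+\theta_1s_x)-(c_{x'}-\theta_1s_{x'}).
$$
Thus a switch shows the height $c_x+s_x$ to the east, $c_x-s_x$ to the west, and $c_x$ to the north and south.

Recall that a \emph{vertex cover} of a graph $\Gamma$ is a set of vertices meeting every edge. We denote by $\tau(\Gamma)$ the least size of a vertex cover.

\begin{definition}\label{def:represent}
A circuit $k$-represents a graph $\Gamma$ if its switches are the vertices of $\Gamma$ and the following hold.
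\begin{enumerate}
\item For every vertex cover $U$ there is a configuration, with heights in $[-1,1]$, in which the switches of state $0$ are those of $U$, and $j\leq\kappa$ on every oriented edge.
\item To each edge $ab$ of $\Gamma$ corresponds an oriented cycle of the circuit through $a$ and $b$, of length at most $k$ and total slack $1$, along which the jumps of any configuration add up to $s_a+s_b$. Each vertex of the circuit lies on at most three of these cycles.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:circuit}
There is an absolute constant $k$ with the following property. From a planar graph $\Gamma_0$ of maximum degree at most three, one can construct in polynomial time a graph $\Gamma$, obtained by inserting an even number of vertices in each edge of $\Gamma_0$, and a circuit which $k$-represents $\Gamma$ and lies in a square of polynomial side.
\end{lemma}

\begin{proof}
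We begin as is usual in geometric reductions (see \cite{CCJ}). By \cite{TT}, one can draw $\Gamma_0$ in polynomial time in a square of polynomial side, with its vertices in $\Z^2$ and its edges along grid paths which meet only at common endpoints. After a dilation by $3$, each path has at least two interior lattice points. We make all of them vertices of $\Gamma$, leaving one out if their number is odd.

Let us call \emph{ports} of a vertex the four directions $\mathsf n,\mathsf e,\mathsf s,\mathsf w$, listed clockwise, with $\mathsf e=(1,0)$. We label each end of each edge of $\Gamma$ with one of the pairs $\mathsf{ne},\mathsf{es},\mathsf{sw},\mathsf{wn}$, subject to two rules:
\begin{itemize}
\item the two ends of an edge carry either $\mathsf{ne}$ and $\mathsf{wn}$, or $\mathsf{es}$ and $\mathsf{sw}$;
\item the labels at a vertex are distinct and, read clockwise, respect the cyclic order $\mathsf{ne},\mathsf{es},\mathsf{sw},\mathsf{wn}$.
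\end{itemize}
To do so, we first choose the labels at the vertices of $\Gamma_0$. This determines the labels at the other ends of the incident edges. No conflict arises, because vertices of $\Gamma_0$ are at distance at least three in $\Gamma$. Each remaining edge has both endpoints of degree two, where the second rule only asks for distinct labels. Such an edge has four possible labelings, of which its neighbors exclude at most two. We can thus label these edges one by one.

Next we replace each edge by two parallel lines. Near each endpoint we lead the two lines, taken clockwise, to the two ports named in the label. Lines going to the same port merge before reaching it. By the second rule, this can be done without crossings. The clockwise order of the two lines is reversed from one end of the edge to the other. Hence, by the first rule, one line joins a port $\mathsf e$ to a port $\mathsf w$, and the other joins $\mathsf n$ to $\mathsf n$ or $\mathsf s$ to $\mathsf s$.

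In the unit square centered at a lattice point of the drawing, the resulting picture can be taken from a fixed finite list. The whole picture can therefore be drawn on a grid refined by an absolute factor. We add a pendant grid edge at each unused port. On each line from $\mathsf e$ to $\mathsf w$, we give slack $1$ to one edge which joins two relays and lies on no other line. All other edges have slack $0$.

To check condition (i) of Definition \ref{def:represent}, we give height $0$ to the switches. Once the switches and the edges of slack $1$ are removed, each component is attached either to ports $\mathsf n,\mathsf s$ only, or to a single port $\mathsf e$ or $\mathsf w$ of a switch $a$. We give it the height $0$, $s_a$ or $-s_a$, respectively. The jumps then vanish on the edges of slack $0$. On the edge of slack $1$ associated with $ab$, the jump is $\pm(s_a+s_b)$, and $s_a+s_b\leq1$ because $U$ is a cover.

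For condition (ii), we take the cycle formed by the two lines of $ab$, oriented from $\mathsf e$ to $\mathsf w$. In the sum of the jumps the heights cancel. The ports $\mathsf e$ and $\mathsf w$ together contribute $s_a+s_b$, and the other two ports contribute nothing. The cycle stays within three of the unit squares, and each square meets at most three cycles.
\end{proof}

\subsection{From circuits to reachable functions}

The \emph{type} of a vertex of a circuit records whether it is a switch, which of its four grid edges belong to the circuit, and their slacks. There are finitely many types. Let $k$ be as in Lemma \ref{lem:circuit}.

\begin{proposition}\label{prop:value}
There exist $\gamma>0$, a linear map $X:\Z^2\to\Z^N$, and a rational signed measure of total mass zero for each type, with the following property. Consider a circuit which $k$-represents a graph $\Gamma$. For each vertex $x$, let $\mu_x$ be the measure of its type, translated by $X(x)$. Then
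\begin{equation}\label{value}
\cV\Big(\sum_x\mu_x\Big)=\sum_x\cV(\mu_x)-\gamma\,\tau(\Gamma).
\end{equation}
\end{proposition}

\begin{proof}
We apply Lemma \ref{lem:switch} with $7k\eta<d$, and put $D=M|q^1-q^0|$. Let $e_1$ be the unit vector in the direction of $q^1-q^0$, and let $e_2$ be a unit vector orthogonal to it.

\emph{Step 1: the geometry.} For large $R$, we choose $\xi_1,\xi_2\in\Z^N$ with $|\xi_i-Re_i|\leq\sqrt N$, and set $X(x)=x_1\xi_1+x_2\xi_2$. In this step, the symbols $O(1)$ and $o(1)$ refer to $R\to\infty$, uniformly over all circuits.

Let $\theta\in\Z^2$ be a unit vector, $\xi=X(\theta)$ and $\kappa\in\{0,1\}$. By \eqref{cone}, the continuous function
$$
z\longmapsto L(q^0+z-\xi)-L(q^0+z)
$$
equals $M|\xi|(1-2r)+O(1)$ at $z=r\xi$, for $0\leq r\leq1$. Hence there is a rational point $z_{\theta,\kappa}=\xi/2+O(1)$ at which it is within $M\eta/2$ of $\kappa D+3M\eta$. If the edge from $x$ to $x'=x+\theta$ belongs to the circuit and has slack $\kappa$, we call $X(x)+z_{\theta,\kappa}$ the \emph{contact point} of $x$ towards $x'$.

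Given heights $c_x$ and points $q_x\in Q$, we write
\begin{equation}\label{psi}
\psi_x(y):=Dc_x+L\big(q_x+y-X(x)\big).
\end{equation}
For $z=z_{\theta,\kappa}$ and $q\in\overline{B^s}$, $s\in\{0,1\}$, the Lipschitz bound on $L$ and \eqref{far} give
\begin{align*}
|L(q+z)-L(q^0+z)-D\theta_1s|&\leq M\eta+o(1),\\
|L(q+z-\xi)-L(q^0+z-\xi)+D\theta_1s|&\leq M\eta+o(1).
\end{align*}
Consequently, if $R$ is large, $q_x\in\overline{B^{s_x}}$ and $q_{x'}\in\overline{B^{s_{x'}}}$, then
\begin{equation}\label{contact}
0\leq\psi_{x'}(y)-\psi_x(y)-D\big(\kappa-j(x,x')\big)\leq6M\eta
\end{equation}
at the contact point $y$ of $x$ towards $x'$.

This contact point is at distance $R/2+O(1)$ from $X(x)$. It is at distance at least $(\sqrt5/2-o(1))R$ from $X(x'')$ for every $x''\neq x,x'$. Moreover, the supports of $\nu_0$ and $\nu_1$ do not depend on $R$. By \eqref{cone}, we can therefore fix $R$ so large that, besides \eqref{contact}, the following hold whenever all heights lie in $[-1,1]$:
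\begin{enumerate}[label=(\alph*)]
\item $\psi_x\leq\psi_{x''}$ at the contact point of $x$ towards $x'$, for all $x''\neq x'$;
\item $\psi_x\leq\psi_{x''}$ on $X(x)+(\{0\}\cup\operatorname{supp}\nu_0\cup\operatorname{supp}\nu_1)$, for all $x''$.
\end{enumerate}

\emph{Step 2: the measures.} For parameters $m>0$ and $t\in[0,1]$, we set
$$
\nu^x:=m\sum\delta_{z_{\theta,\kappa}}+
\begin{cases}
\nu_t&\text{if $x$ is a switch,}\\
\nu_0&\text{if $x$ is a relay,}
\end{cases}
$$
where the sum runs over the edges of the circuit at $x$. All switches have the same measure. We let $\mu_x$ be the translate of $\nu^x-\nu^x(\R^N)\delta_0$ by $X(x)$, and write $F_x=F_{\nu^x}$. By \eqref{single}, $\cV(\mu_x)=\max_QF_x$.

We fix a rational $m$ so small that the added atoms do not affect the conclusions of Lemma \ref{lem:switch}. By compactness, there is $\beta\in(0,mM\eta]$, independent of $t$, such that
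\begin{equation}\label{gap}
F_x\leq\cV(\mu_x)-\beta\quad
\begin{cases}
\text{on}\ Q\setminus(B^0\cup B^1)&\text{if $x$ is a switch,}\\
\text{on}\ Q\setminus B^0&\text{if $x$ is a relay.}
\end{cases}
\end{equation}
For a switch $x$, the number
$$
\gamma:=\max_{Q\cap\overline{B^1}}F_x-\max_{Q\cap\overline{B^0}}F_x
$$
depends continuously on $t$. It is negative at $t=0$ and positive at $t=1$. We fix a rational $t$ for which $0<\gamma<\beta/3$.

\emph{Step 3: the lower bound.} Let $U$ be a minimum vertex cover, and take the configuration of Definition \ref{def:represent}(i). Let $q_x$ maximize $F_x$ on $Q\cap\overline{B^{s_x}}$. The function $u=\min_x\psi_x$ belongs to $\cR^M$ by Lemma \ref{lem:touch}. Since $j\leq\kappa$, it follows from \eqref{contact}, (a) and (b) that $u=\psi_x$ on the support of $\mu_x$. Hence $\int u\,d\mu_x=F_x(q_x)$. This equals $\cV(\mu_x)-\gamma$ if $x\in U$, and $\cV(\mu_x)$ otherwise. We obtain the inequality $\geq$ in \eqref{value}.

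\emph{Step 4: the upper bound.} Let $u\in\cR^M$ be arbitrary. By Lemma \ref{lem:touch}, for each vertex $x$ there are $q_x\in Q$ and $c_x\in\R$ such that the function \eqref{psi} satisfies $\psi_x\geq u$, with equality at $X(x)$. The loss at $x$ is then a sum of two nonnegative terms:
$$
\ell_x:=\cV(\mu_x)-\int u\,d\mu_x=\big(\cV(\mu_x)-F_x(q_x)\big)+\int(\psi_x-u)(X(x)+z)\,d\nu^x(z).
$$
We call $x$ \emph{good} if $\ell_x<\beta$, and \emph{bad} otherwise. If $x$ is good, then by \eqref{gap} we have $q_x\in B^{s_x}$ for a unique state $s_x$, with $s_x=0$ at relays. Also, $\psi_x-u\leq\beta/m\leq M\eta$ at the contact points of $x$. A good switch of state $0$ has $\ell_x\geq\gamma$.

Consider an edge between good vertices $x$ and $x'$. At the contact point of $x$ towards $x'$ we have $\psi_{x'}\geq u\geq\psi_x-M\eta$. Thus \eqref{contact} gives
$$
j(x,x')\leq\kappa+\frac{7M\eta}{D}<\kappa+\frac1k.
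$$
If the cycle of an edge $ab$ of $\Gamma$ contains only good vertices, we add these inequalities along it and obtain $s_a+s_b<2$. Then $a$ or $b$ is a good switch of state $0$.

We now form a vertex cover by taking the good switches of state $0$, together with one endpoint of each edge of $\Gamma$ whose cycle contains a bad vertex. Each bad vertex lies on at most three cycles, so
$$
\gamma\,\tau(\Gamma)\leq\gamma\,\#\{\text{good switches of state }0\}+3\gamma\,\#\{\text{bad vertices}\}\leq\sum_x\ell_x.
$$
This is the inequality $\leq$ in \eqref{value}.
\end{proof}

\subsection{Proof of NP-hardness and of Corollaries \ref{cor:power} and \ref{cor:illposed}}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
Let $N\geq2$, and assume that $\cR^M$ is not convex. The map $X$ and the measures of Proposition \ref{prop:value} are described by finitely many rational numbers. These depend only on $H$ and $M$, and we build them into the reduction. After multiplying the measures and $\gamma$ by a fixed integer, we may assume that all masses are integers. The atoms lie in $a^{-1}\Z^N$ for a fixed integer $a$.

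Let $\mu=\sum_im_i\delta_{y_i}$ have integer masses, total mass zero and atoms in $a^{-1}\Z^N$. After a translation, the atoms lie in $[0,n-1]^N$, where $n$ is a large multiple of $a$. On $\Omega=(0,n)^N$ we take the observation
$$
g=n^{2N+3}\sum_im_i\,\mathbf 1_{y_i+[0,1/n)^N}.
$$
For $u\in\cR^M$ we have $\|u-g\|^2=\|g\|^2-2\int ug+\|u\|^2$, and
$$
\Big|n^{-N-3}\int ug-\int u\,d\mu\Big|\leq\frac{M\sqrt N}{n}\sum_i|m_i|.
$$
A maximizer for $\cV(\mu)$ can be normalized by $u(0)=0$, and then $\|u\|^2\leq NM^2n^{N+2}$. It follows that
$$
\left|\frac{\|g\|^2-E(g)}{2n^{N+3}}-\cV(\mu)\right|\leq\frac1n\Big(M\sqrt N\sum_i|m_i|+NM^2\Big).
$$
With an oracle for \eqref{LS}, we can thus compute $\cV(\mu)$ to within $\varepsilon$ in time polynomial in $1/\varepsilon$, $\sum_i|m_i|$ and $\max_i|y_i|$.

Let now $\Gamma_0$ be a planar graph of maximum degree at most three. We construct $\Gamma$ and a circuit by Lemma \ref{lem:circuit}. All the values of $\cV$ in \eqref{value} can be computed to any inverse polynomial accuracy. So can the fixed number $\gamma>0$, by applying \eqref{value} to the circuit obtained from a single edge. This determines the integer $\tau(\Gamma)$ in polynomial time.

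Inserting two vertices in an edge increases $\tau$ by exactly one \cite{P}, so we obtain $\tau(\Gamma_0)$. The vertex cover problem for planar graphs of maximum degree three is NP-complete \cite{GJ}, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
By Theorem \ref{thm:shape}(iii), $\cR^M$ is not convex for some $M$. The sets $\cR^M$, $M>0$, are images of one another under invertible linear maps. These maps are given by \eqref{scaling} if $\alpha>1$, and by $u\mapsto ru$ if $\alpha=1$. Hence none of the sets is convex, and Theorem \ref{thm:main}(ii) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:illposed}]
By Asplund's theorem, recalled in subsection \ref{subsec:nonunique}, it suffices to show that $\cR\cap L^2(\R^N)$ is not convex. We choose $M$ such that $\cR^M$ is not convex, and use the notation of Lemma \ref{lem:witness}. For any constant $c$, the functions
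$$
u'(z)=\min\{0,G_z(q')-c\},\qquad u''(z)=\min\{0,G_z(q'')-c\}
$$
belong to $\cR^M$, and they have compact support by \eqref{cone}. For large $c$, the $M$-Lipschitz function $\lambda u'+(1-\lambda)u''$ equals $w-c$ on $Z_0\cup\{0\}$. It is therefore not reachable.
\end{proof}

\section{Conclusions and open questions}\label{sec:conclusions}

Among convex Hamiltonians, only the quadratic ones have a convex reachable set. Star-shapedness is decided by the set $P(H)$, and it can fail for smooth uniformly convex Hamiltonians.

Under a Lipschitz bound, and in dimension at least two, any failure of convexity makes the least-squares problem NP-hard. Star-shapedness does not prevent this, as the power-like Hamiltonians show. Unless $\mathrm P=\mathrm{NP}$, no method, gradient descent included, can then be guaranteed to approximate the optimal value in polynomial time for all observations.

\textbf{Open questions.}
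\begin{enumerate}
\item Our proof uses the Lipschitz bound through \eqref{cone}, \eqref{far} and the compactness of $Q$. For which Hamiltonians does NP-hardness persist without this bound?
\item Can a nearly optimal target be computed in polynomial time, with high probability, when the observation is a reachable function corrupted by small random noise?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ABB} K.~J. Arrow, E.~W. Barankin and D.~Blackwell. Admissible points of convex sets. In \emph{Contributions to the Theory of Games II}, pages 87--91. Princeton University Press, 1953.

\bibitem{A} E.~Asplund. \v Ceby\v sev sets in Hilbert space. \emph{Trans. Amer. Math. Soc.}, 144:235--240, 1969.

\bibitem{BCJS} E.~N. Barron, P.~Cannarsa, R.~Jensen and C.~Sinestrari. Regularity of Hamilton-Jacobi equations when forward is backward. \emph{Indiana Univ. Math. J.}, 48:385--409, 1999.

\bibitem{CCJ} B.~N. Clark, C.~J. Colbourn and D.~S. Johnson. Unit disk graphs. \emph{Discrete Math.}, 86:165--177, 1990.

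\bibitem{CP1} R.~M. Colombo and V.~Perrollaz. Initial data identification in conservation laws and Hamilton-Jacobi equations. \emph{J. Math. Pures Appl.}, 138:1--27, 2020.

\bibitem{CP2} R.~M. Colombo and V.~Perrollaz. Localized inverse design in conservation laws and Hamilton-Jacobi equations. \emph{Z. Angew. Math. Phys.}, 76:77, 2025.

\bibitem{EZ20} C.~Esteve and E.~Zuazua. The inverse problem for Hamilton-Jacobi equations and semiconcave envelopes. \emph{SIAM J. Math. Anal.}, 52, 2020. arXiv:2003.06914.

\bibitem{EZ22} C.~Esteve-Yag\"ue and E.~Zuazua. Differentiability with respect to the initial condition for Hamilton-Jacobi equations. \emph{SIAM J. Math. Anal.}, 54, 2022. arXiv:2110.11845.

\bibitem{EZ} C.~Esteve-Yag\"ue and E.~Zuazua. Reachable set for Hamilton-Jacobi equations with non-smooth Hamiltonian and scalar conservation laws. \emph{Nonlinear Anal.}, 227:113167, 2023. arXiv:2203.04731.

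\bibitem{FKM} A.~Figalli, Y.-H. Kim and R.~J. McCann. When is multidimensional screening a convex program? \emph{J. Econom. Theory}, 146:454--478, 2011.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. The rectilinear Steiner tree problem is NP-complete. \emph{SIAM J. Appl. Math.}, 32:826--834, 1977.

\bibitem{HU} J.-B. Hiriart-Urruty. The deconvolution operation in convex analysis: an introduction. \emph{Cybernet. Systems Anal.}, 30:555--560, 1994.

\bibitem{LZ} T.~Liard and E.~Zuazua. Initial data identification for the one-dimensional Burgers equation. \emph{IEEE Trans. Automat. Control}, 67, 2022.

\bibitem{P} S.~Poljak. A note on stable sets and colorings of graphs. \emph{Comment. Math. Univ. Carolin.}, 15:307--309, 1974.

\bibitem{R} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{TT} R.~Tamassia and I.~G. Tollis. Planar grid embedding in linear time. \emph{IEEE Trans. Circuits Systems}, 36:1230--1234, 1989.

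\end{thebibliography}

\end{document}
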